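# A Backtracking SQP-Filter Method for Problems with Arbitrary Closed Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [13], Li states a global convergence theorem for an SQP-filter method in nonlinear programming. It assumes twice continuously differentiable data, bounded iterates and bounded Hessian approximations, and its conclusion involves the Mangasarian–Fromovitz constraint qualification. We modify the method and prove a stronger theorem for constraints $c(x)\in D$, where $D$ is any closed subset of a Banach space and the data are continuously differentiable. The iterates may be unbounded. The Hessian approximations must be bounded along convergent subsequences, and each step must achieve a fixed fraction of a global model decrease. If infinitely many iterates are generated, every accumulation point is feasible, and it is critical if and only if an error bound holds there along descent directions. In finite dimensions, criticality means linearized Bouligand stationarity. The restoration phase cannot fail once an iterate is feasible, or is close enough to a feasible point with a local error bound. An example shows that the classical filter rules do not carry over to general $D$.

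*Mathematics subject classification:* 65K05, 49M37, 90C30, 90C48.

*Key words:* Sequential quadratic programming, Filter, Restoration phase, Global convergence, Bouligand stationarity, Error bound.

## 1. Introduction

We study the global convergence of SQP-filter methods for the problem

$$\min f(x)\quad\text{s.t.}\quad c(x)\in D. \tag{1.1}$$

Here $X$ and $Y$ are real Banach spaces, $f:X\to\mathbb R$ and $c:X\to Y$ are continuously Fréchet differentiable, and $D\subset Y$ is nonempty and closed. The nonlinear programming problem (NLP) is the case $X=\mathbb R^n$, $D=\{0\}^{m_e}\times\mathbb R_+^{m-m_e}$, with the maximum norm on $X$ and the $\ell_1$ norm on $Y=\mathbb R^m$. Other sets $D$ give conic, semi-infinite, complementarity, cardinality and rank constraints. We write $g=f'$, $A=c'$, $\Omega=c^{-1}(D)$ and

$$h(x)=\operatorname{dist}(c(x),D),\qquad \ell(x,d)=\operatorname{dist}(c(x)+A(x)d,\,D).$$

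The values of $f,g,c,A,h$ at an iterate $x_k$ carry the subscript $k$. All balls are closed.

Filters were introduced for NLP by Fletcher and Leyffer [4]. Fletcher, Leyffer and Toint [5] proved that, unless restoration fails or a Kuhn–Tucker (KT) point is found, some accumulation point is feasible and either is a KT point or violates the Mangasarian–Fromovitz constraint qualification (MFCQ). Li [13, Theorem 4.17] states this for every accumulation point of a method with three filters. Stationarity of all accumulation points was obtained for inexact restoration filter methods in [7, 10]. Shen, Xue and Chen [21] weakened MFCQ to constant positive linear dependence, and a recent funnel counterpart of [5] is given in [11]. These results concern NLP with bounded iterates.

For nonconvex $D$, the natural goal is Bouligand (B-) stationarity, that is, the absence of tangent descent directions. For general closed sets in finite dimensions, the augmented Lagrangian method of Jia, Kanzow, Mehlitz and Wachsmuth [9] gives Mordukhovich stationarity under an asymptotic regularity condition, and this may leave descent directions. Olikier and Waldspurger [18] proved B-stationarity for projected gradient descent, which requires projections onto the feasible set itself. For complementarity constraints, B-stationarity is the subject of the filter method of Leyffer and Munson [12]. It is also obtained by Nurkanović and Leyffer [17], who solve a sequence of NLPs under a version of MFCQ. Birgin and Martínez [1] treat complementarity and cardinality constraints. We know of no published method that gives B-stationarity for a nonlinear $c$ and an arbitrary closed $D$ from linearizations of $c$.

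We give such a method and prove the following results.

1. Suppose that the Hessian approximations are bounded along convergent subsequences. Then every accumulation point is feasible, and it is critical exactly when an error bound holds along descent directions (Theorem 4.13). Critical points are B-stationary, and for NLP they are the KT points. The qualification is strictly weaker than the local error bound, and hence than MFCQ. Bounded iterates, finite dimension and second derivatives are not needed.
2. Restoration failure is impossible after one iterate has been feasible, or close enough to a feasible point with a local error bound (Theorem 4.14).
3. Under uniform versions of the assumptions, with bounded objective values and gradients, the iterates are asymptotically critical even if they have no accumulation point (Theorem 4.15).

These results concern a modification of the algorithm in [13], and its steps must satisfy the decrease condition (3.3) below.

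Section 2 recalls the earlier methods and gives the definitions. Section 3 explains the modifications and shows by an example why the old rules are insufficient. Section 4 contains the algorithm and the proofs, and Section 5 discusses the limitations.

## 2. The Earlier Trust-region SQP-Filter Methods

Let $B_j$ be a bounded symmetric bilinear form on $X$. In the notation of (1.1), the subproblem of [5, 13] at $x_j$ is

$$\min\ \Psi_j(d)=g_jd+\tfrac12B_j(d,d)\quad\text{s.t.}\quad c_j+A_jd\in D,\quad\|d\|\le\rho. \tag{2.1}$$

A filter is a list of pairs $(h_i,f_i)$ with $h_i>0$. A trial point $y$ must satisfy an upper bound $h(y)\le u$ and, for each entry,

$$h(y)\le\beta h_i\quad\text{or}\quad f(y)+\gamma h(y)\le f_i, \tag{2.2}$$

where $0<\gamma<\beta<1$. When the predicted reduction $\Delta=-\Psi_j(d)$ is positive, it must also satisfy

$$f(y)\le f_j-\sigma\Delta, \tag{2.3}$$

where $0<\sigma<1$. The radius is reset at each iteration and halved after a rejection. Iterations with $\Delta\le0$ or with an inconsistent subproblem are called h-type, and they enlarge the filter. An inconsistent subproblem starts a restoration phase.

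Li [13] keeps fine, moderate and coarse filters, for three zones of constraint violation. We write the zones as $[0,u_1]$, $(u_1,u_2]$ and $(u_2,u]$. A point is compared only with the entries of its own zone. In the coarse zone, (2.2) is replaced by

$$f(y)+\gamma h(y)\le f_i+t\,(h(y)-\beta h_i)\quad\text{for at least one } t\in\{\tan(\pi/4\pm\theta_i)\}, \tag{2.4}$$

with $\theta_i\in(\pi/4,\pi/2)$. Both slopes are negative, so (2.4) implies (2.2). In the fine zone a second QP step is tried before the radius is reduced.

The proof of [13, Theorem 4.17] follows [5]. When there are infinitely many h-type iterations, it examines one specially chosen subsequence. We do not rely on that proof.

To describe the limits we seek for (1.1), put

$$\Lambda(x,\rho,\mu)=\inf\{g(x)d+\mu\ell(x,d):\|d\|\le\rho\},\qquad 0<\mu\le\infty,$$

with $\infty\cdot0=0$. This is nonincreasing in $\rho$, and it is continuous in $x$ when $\mu<\infty$.

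**Definition 2.1.** *A sequence $\{z_k\}$ is critical if $h(z_k)\to0$ and, for each $\varepsilon>0$, there are finite $\mu,r>0$ such that*

$$\liminf_{k\to\infty}\Lambda(z_k,\rho,\mu)\ge-\varepsilon\rho\quad\text{for all }\rho\in(0,r].$$

*A point is critical if the constant sequence at that point is critical.*

By continuity, a convergent sequence is critical if and only if its limit is critical. Lemma 4.4 relates this definition to the usual ones.

**Definition 2.2.** *Let $\bar x\in\Omega$, and consider the inequality*

$$\operatorname{dist}(y,\Omega)\le\kappa h(y). \tag{2.5}$$

*(1) The local error bound holds at $\bar x$ if, for some $\kappa$, (2.5) holds for all $y$ near $\bar x$.*

*(2) The descent error bound holds at $\bar x$ if, for each $\varepsilon>0$, there are $\kappa,r>0$ such that (2.5) holds whenever $\|y-\bar x\|\le r$ and $g(\bar x)(y-\bar x)\le-\varepsilon\|y-\bar x\|$.*

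*(3) Metric regularity holds at $\bar x$ if, for some $\kappa>0$ and all $(x,p)$ near $(\bar x,0)$,*

$$\operatorname{dist}(x,\{y:c(y)-p\in D\})\le\kappa\operatorname{dist}(c(x)-p,D).$$

Clearly (3) implies (1), and (1) implies (2). For NLP, MFCQ implies (3) by Robinson's theorem [19]. Condition (2) is a form of Gfrerer's directional metric subregularity [6], restricted to descent directions. It is strictly weaker than (1). For instance, take $\bar x=0$, $f(x)=-x$, $D=\{0\}$, and $c(x)=e^{1/x}$ for $x<0$, $c(x)=0$ for $x\ge0$.

## 3. The Main Idea of the Backtracking SQP-Filter Method

We keep the three filters and the test (2.3). As in [4], we allow every infeasible iterate to enter the filter. There are three further changes.

**(1) The subproblem is elastic.** As in Fletcher's S$\ell_1$QP method [3] and the filter method of [8], we use

$$\min\ \Psi_j(d)+\mu\ell(x_j,d)\quad\text{s.t.}\quad\|d\|\le\rho. \tag{3.1}$$

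For $\mu=\infty$ this is (2.1). Fix $\rho^\circ,\zeta>0$ and $\mu^\circ\in(0,\infty]$, and list the pairs

$$(\rho,\mu)=(2^{-a}\rho^\circ,\,2^b\mu^\circ),\qquad 0\le b\le a, \tag{3.2}$$

in lexicographic order of the integers $(a,b)$. The *trials* of $x_j$ are the listed pairs with $\rho\ge\zeta h_j$. There are finitely many of them exactly when $x_j$ is infeasible.

For a given trial, let

$$v=\inf\{g_jd+\tfrac12\|B_j\|\|d\|^2+\mu\ell(x_j,d):\|d\|\le\rho\}.$$

A *step* is any $d$ with $\|d\|\le\rho$ such that

$$\Psi_j(d)+\mu\ell(x_j,d)\le v/2\quad\text{if }v<0. \tag{3.3}$$

Steps exist, and every global solution of (3.1) is one. If $v\ge0$, the trial may also be skipped. For convex $D$, the problem defining $v$ is convex even when $B_j$ is indefinite.

**(2) A promising trial point is corrected repeatedly.** This extends the second step of [13] and the second order corrections of [3, 4]. It is related to the feasibility perturbation of Wright and Tenny [22], but exact feasibility is never required.

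**Definition 3.1.** *If $h(y)=0$, put $R(y)=y$. Otherwise, for $t=h(y),2h(y),4h(y),\dots$ with $t\le\rho^\circ$, compute $p$ such that*

$$\|p\|\le t,\qquad \ell(y,p)\le\inf_{\|q\|\le t}\ell(y,q)+h(y)/8.$$

*Put $R(y)=y+p$ for the first $p$ with $h(y+p)\le h(y)/2$. If there is none, $R(y)$ is undefined. A fixed rule selects $p$, so that $R$ is a map.*

**(3) Acceptance can be revoked.** Put $\varphi=f+\sqrt h$, a lower order penalty function of the kind studied in [16]. Each iterate $x_j$ receives a ceiling $U_j>\varphi(x_j)$ and is placed on a stack. The ceiling resembles the north-west corner rule of [4]. It includes a vanishing slack, as in the nonmonotone search of [14].

If no successor of $x_j$ can be found below the ceiling, we resume the inner loop of its predecessor where that loop was interrupted. Returning to an earlier point is the idea of the watchdog technique [2], and Lu and Zhang [15] use a stored feasible point to secure feasible limits. Here the return may be of any depth, and no feasible point has to be known.

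**Definition 3.2.** *A point $y$ is acceptable if $h(y)\le u$ and it passes (2.2), or (2.4) in the coarse zone, for all entries in its zone. It is admissible for $x_j$ if it is acceptable and $\varphi(y)<U_j$.*

We close this section with an example in which the rules of Section 2 fail for a nonconvex $D$.

**Example 3.3.** Let $\chi(s)=0$ for $s\le0$, and

$$\chi(s)=s\exp\Big(-\frac{\ln2}{2\pi}\sin(2\pi\log_2s)\Big)\quad\text{for }s>0.$$

Then $\chi(s)=s$ and $\chi'(s)=0$ at all integer powers of $2$. Since $\chi^{(i)}(s)=O(s^{1-i})$ as $s\downarrow0$, both $\chi^3$ and $\chi^7$ are twice continuously differentiable. For $x=(s,t,z)$, take

$$f=-t-\chi(s)^3,\qquad c=(s,\,t,\,z-\chi(s)^7-t^2),\qquad D=\{(a,b,0):a,b\ge0,\ ab=0\},$$

with the norms used for NLP. The Jacobian is invertible everywhere, so metric regularity holds on $\Omega$. The origin is not critical, because $d=(0,\rho,0)$ gives $\Lambda(0,\rho,\mu)\le-\rho$.

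Put $s_j=2^{-15-j}$ and $x_j=(s_j,0,128s_j^7)$, so that $h_j=127s_j^7$ and $f_j=-s_j^3$. Apply (2.1)–(2.3) from $x_0$ with a single filter, $\beta\ge1/128$, $u=128s_0^7$, the radius reset to $1/4$, and the bounded positive semidefinite forms

$$B_j(d,d)=(d_z-2h_jd_s/s_j)^2.$$

We show by induction that the iterates are the $x_j$ and that all iterations are h-type.

At $x_j$ we have $g_j=(0,-1,0)$ and $A_j=I$. For $s_j\le\rho\le1/4$, the unique solution of (2.1) leads to $(0,\rho,s_j^7)$. A second QP step with the same radius and form leads to $(0,2\rho,3\rho^2)$. At either point the second coordinate $t$ satisfies $t\ge s_j$, $f=-t$ and $h\ge t^2/4$.

If $t>s_1^3$, then $h>s_0^6/256=u$. Otherwise $s_{i+1}^3<t\le s_i^3$ for some $1\le i<j$, and then $h>s_i^6/256>h_i$ and $f\ge f_i$. In both cases the point is rejected.

For $\rho=s_j/2$, the unique solution is $d=(-s_j/2,0,-h_j)$. It has $\Delta=0$ and leads to $x_{j+1}$, which is accepted because $h_{j+1}=h_j/128$. Thus the whole sequence converges to a noncritical point, with or without the second QP step.

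## 4. The Algorithm and Its Convergence Analysis

### 4.1 The Algorithm

**Algorithm 4.1.** *(The backtracking SQP-filter method)*

**Step 0.** Choose $x_0$, the constants $\beta,\gamma,\sigma,\rho^\circ,\zeta,\mu^\circ$, bounds $0<u_1\le u_2\le u$ with $u\ge h(x_0)$, and positive numbers $\omega_k\to0$. The filters and the stack are empty. Put $y=x_0$, $U=\infty$, $k=0$.

**Step 1.** Put $x_k=y$ and $U_k=\min\{U,\varphi(x_k)+\omega_k\}$. Stop if $x_k$ is critical. Otherwise add $(h_k,f_k)$ to the filter of its zone if $h_k>0$, choose $B_k$, push $k$ on the stack, and increase $k$ by one.

**Step 2.** If the stack is empty, obtain $y$ from Algorithm 4.2, put $U=\infty$ and go to Step 1. Otherwise let $j$ be the top index and put $U=U_j$. Go to Step 3 if $x_j$ has an unused trial, and to Step 4 if it has none.

**Step 3.** Use the first unused trial of $x_j$ to compute a step $d$, and put $\Delta=-\Psi_j(d)$.

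- If $\Delta>0$, examine $y=R^l(x_j+d)$ for $l=0,1,\dots$. Give up as soon as $y$ is undefined or violates (2.3). Until then, accept the first $y$ that is admissible for $x_j$.
- If $\Delta\le0$, accept $y=x_j+d$ if it is admissible for $x_j$.

Go to Step 1 if a point was accepted, and to Step 2 otherwise.

**Step 4.** If this is the first visit to Step 4 for $x_j$, examine $y=R^l(x_j)$, $l=1,2,\dots$, until $y$ is undefined or acceptable. If this gives a point admissible for $x_j$, go to Step 1. In all other cases remove $j$ from the stack, call $x_j$ *abandoned*, and go to Step 2.

Abandoned iterates remain members of the sequence $\{x_k\}$, and their entries stay in the filters.

**Algorithm 4.2.** *(The restoration phase)*

**Step 0.** Let $z$ be the latest iterate.

**Step 1.** If $z$ is acceptable, return $y=z$.

**Step 2.** Put $P(z,\rho)=h(z)-\inf_{\|q\|\le\rho}\ell(z,q)$. For $\rho=\rho^\circ,\rho^\circ/2,\dots$, compute $d$ with $\|d\|\le\rho$ and $h(z)-\ell(z,d)\ge P(z,\rho)/2$, until

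$$h(z)-h(z+d)\ge\sigma\,(h(z)-\ell(z,d))>0.$$

Replace $z$ by $z+d$ and go to Step 1.

We record three facts. First, the filters have finitely many entries at any moment, all with $h_i>0$. Hence there is $\tau>0$ such that every point with $h\le\tau$ is acceptable at that moment.

Second, $U_j>\varphi(x_j)\ge f_j$. Since $R$ at least halves $h$, the searches over $l$ in Steps 3 and 4 of Algorithm 4.1 are finite.

Third, the ceilings do not increase from the bottom of the stack to the top. Therefore

$$\varphi(x_k)<\varphi(x_i)+\omega_i\quad\text{for all }k>i,\text{ if $x_i$ is never abandoned.} \tag{4.1}$$

### 4.2 Convergence Results

**Assumption 4.3.** *(1) The maps $f$ and $c$ are continuously Fréchet differentiable, and $D$ is nonempty and closed. (2) The norms $\|B_k\|$ are bounded along every convergent subsequence of $\{x_k\}$.*

Part (1) is in force throughout. If $\|A(\cdot)-A(x)\|\le\eta$ on the segment from $x$ to $x+d$, then

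$$|h(x+d)-\ell(x,d)|\le\|c(x+d)-c(x)-A(x)d\|\le\eta\|d\|. \tag{4.2}$$

We begin with several lemmas. The tangent cone $T_D(p)$ consists of the vectors $q$ with $\liminf_{t\downarrow0}\operatorname{dist}(p+tq,D)/t=0$.

**Lemma 4.4.** *Let $x\in\Omega$.*

*(1) If $X$ has finite dimension, then $x$ is critical if and only if $g(x)s\ge0$ whenever $A(x)s\in T_D(c(x))$. For NLP, this says that $x$ is a KT point.*

*(2) If $x$ is critical, then $f(y)\ge f(x)-o(\|y-x\|)$ as $y\to x$ in $\Omega$. In particular, $x$ is B-stationary.*

*(3) If $x$ is critical, then the descent error bound holds at $x$.*

*Proof.* Write $g=g(x)$.

(1) Let $x$ be critical, $\|s\|=1$ and $A(x)s\in T_D(c(x))$. Then $\ell(x,ts)=o(t)$ along a sequence $t\downarrow0$, so Definition 2.1 gives $gs\ge-\varepsilon$ for every $\varepsilon>0$.

If $x$ is not critical, there are $\varepsilon>0$, $\rho_\nu\to0$ and $\|d_\nu\|\le\rho_\nu$ with $gd_\nu+\nu\ell(x,d_\nu)<-\varepsilon\rho_\nu$ for $\nu=1,2,\dots$. Hence $\ell(x,d_\nu)\le\|g\|\rho_\nu/\nu$. Any accumulation point $s$ of $d_\nu/\rho_\nu$ has $gs\le-\varepsilon$ and $A(x)s\in T_D(c(x))$. The assertion for NLP is Farkas' lemma.

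(2) For $y=x+d\in\Omega$, (4.2) gives $\ell(x,d)=o(\|d\|)$. Apply Definition 2.1 with $\rho=\|d\|$.

(3) Given $\varepsilon$, take $\mu,r$ from Definition 2.1 for $\varepsilon/2$. If $\|d\|\le r$ and $gd\le-\varepsilon\|d\|$, then $\mu\ell(x,d)\ge\varepsilon\|d\|/2$. After $r$ is reduced, (4.2) gives

$$h(x+d)\ge\frac{\varepsilon\|d\|}{4\mu}\ge\frac{\varepsilon}{4\mu}\operatorname{dist}(x+d,\Omega).\qquad\square$$

The next lemma is the usual filter argument [5, 10], applied to a subsequence.

**Lemma 4.5.** *If $f_k$ is bounded along an infinite index set $K$, then $h_k\to0$ along $K$.*

*Proof.* We have $h_k\le u$. If the claim fails, some subsequence stays in one zone and has $(h_k,f_k)\to(\bar h,\bar f)$ with $\bar h>0$. For large indices $i<k$ in it, $h_k>\beta h_i>0$ and $f_k+\gamma h_k>f_i$. But $(h_i,f_i)$ was in the filter when $x_k$ was accepted, and acceptance implies (2.2). $\square$

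Let $S$ be the set of points $y$ such that $R^l(y)$ is defined for all $l\ge0$ and $\varphi(R^l(y))$ is nonincreasing in $l$. Then $\Omega\subset S$ and $R(S)\subset S$.

**Lemma 4.6.** *Let $\kappa\ge1$ and $L>0$, and let $y$ satisfy $4\kappa h(y)\le\rho^\circ$ and $16\kappa L\sqrt{h(y)}\le1$. Let $N$ be the ball of radius $8\kappa h(y)$ about $y$. Suppose that (2.5) and $\|g\|\le L$ hold on $N$, and that $\|A(z)-A(z')\|\le1/(16\kappa)$ for $z,z'\in N$. Then $y\in S$ and*

$$f(R^l(y))\le f(y)+8\kappa Lh(y)\quad\text{for all }l.$$

*Proof.* We show by induction that $z=R^l(y)$ is defined and

$$h(z)\le2^{-l}h(y),\qquad\|z-y\|\le8\kappa(1-2^{-l})h(y).$$

This is clear for $l=0$, and the induction step is trivial if $h(z)=0$. Let $h(z)>0$. The ball of radius $4\kappa h(z)$ about $z$ lies in $N$. By (2.5) there is $q$ with $z+q\in\Omega$ and $\|q\|\le2\kappa h(z)$. By (4.2), $\ell(z,q)\le h(z)/8$.

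One of the radii $t$ in Definition 3.1 lies in $[2\kappa h(z),4\kappa h(z))$. If the search reaches it, the computed $p$ has $\ell(z,p)\le h(z)/4$, so

$$h(z+p)\le h(z)/4+t/(16\kappa)\le h(z)/2.$$

Thus $R(z)$ is defined and $\|R(z)-z\|\le4\kappa h(z)$. This completes the induction and gives the bound on $f$. Finally,

$$\varphi(R(z))-\varphi(z)\le4\kappa Lh(z)-(1-2^{-1/2})\sqrt{h(z)}\le0,$$

because $4\kappa L\sqrt{h(z)}\le1/4$. $\square$

**Lemma 4.7.** *An iterate in $S$ is never abandoned.*

*Proof.* Otherwise, consider the first moment at which an iterate $x_j\in S$ is abandoned. On its first visit to Step 4, the search reached an acceptable point $y=R^l(x_j)\in S$. Since $\varphi(y)\le\varphi(x_j)<U_j$, this point became an iterate and was placed above $x_j$ on the stack. It must have been abandoned before $x_j$, which is a contradiction. $\square$

**Definition 4.8.** *A sequence $\{z_k\}$ is steep if there is $\varepsilon>0$ with the following property. For each weight $\mu$ in (3.2), there are arbitrarily small radii $\rho$ in (3.2) such that*

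$$\Lambda(z_k,\rho,\mu)\le-\varepsilon\rho\quad\text{for all large }k. \tag{4.3}$$

*A sequence $\{z_k\}$ is regular if $\{g(z_k)\}$ is bounded and the following conditions hold.*

*(R1) For each $\eta>0$ there is $r>0$ such that, for all large $k$, $\|g(y)-g(z_k)\|+\|A(y)-A(z_k)\|\le\eta$ whenever $\|y-z_k\|\le r$.*

*(R2) For each $\varepsilon>0$ there are $\kappa,r>0$ such that, for each $\rho\in(0,r]$ and all large $k$, (2.5) holds whenever $\|y-z_k\|\le2\rho$ and $g(z_k)(y-z_k)\le-\varepsilon\rho$.*

In (4.3) and (R2), the threshold for $k$ may depend on all the preceding parameters, including $\rho$. Both properties pass to subsequences.

**Lemma 4.9.** *(1) A sequence that converges to a feasible point with the descent error bound is regular.*

*(2) Let $\mu^\circ<\infty$. If $h(z_k)\to0$ and $\{z_k\}$ has no critical subsequence, then it has a steep subsequence.*

*(3) Let $\mu^\circ=\infty$. A sequence that converges to a feasible noncritical point with metric regularity is steep.*

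*Proof.* (1) Let $z_k\to\bar x$. Boundedness of the gradients and (R1) follow from continuity at $\bar x$. For fixed $\rho$ and large $k$, each $y$ considered in (R2) satisfies $\|y-\bar x\|\le3\rho$ and

$$g(\bar x)(y-\bar x)\le-\varepsilon\rho/2\le-(\varepsilon/6)\|y-\bar x\|.$$

Apply the descent error bound with $\varepsilon/6$.

(2) By a diagonal argument, pass to a subsequence along which $\Lambda(z_k,2^{-a}\rho^\circ,2^b\mu^\circ)$ converges in $[-\infty,\infty]$ for all integers $a,b\ge0$. This subsequence is not critical. So there is $\varepsilon>0$ such that, for each weight $\mu$, there are arbitrarily small $\rho'$ with $\liminf\Lambda(z_k,\rho',\mu)<-\varepsilon\rho'$. For the listed radius $\rho\in[\rho',2\rho')$, monotonicity gives $\lim\Lambda(z_k,\rho,\mu)<-\varepsilon\rho/2$.

(3) Let $\bar x$ be the limit and $\kappa$ the constant of metric regularity. We use Lyusternik's classical iteration. Put $e(d)=c(x+d)-c(x)-A(x)d$. Choose $r>0$ so small that, for $\|x-\bar x\|\le r$, the map $e$ is Lipschitz with constant $1/(4\kappa)$ on the ball $\|d\|\le r$, and the inequality of metric regularity applies to $(x+d,e(d))$ on that ball.

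For $x$ near $\bar x$ and small $d_0$, we have $\|d_0\|+4\kappa\ell(x,d_0)\le r$. Since $\ell(x,d)=\operatorname{dist}(c(x+d)-e(d),D)$, we can choose successively $d_{i+1}$ with

$$c(x+d_{i+1})-e(d_i)\in D,\qquad\|d_{i+1}-d_i\|\le2\kappa\ell(x,d_i).$$

Then $\ell(x,d_{i+1})\le\|e(d_{i+1})-e(d_i)\|\le\ell(x,d_i)/2$. So the $d_i$ stay in the ball and converge to some $d$ with $\ell(x,d)=0$ and $\|d-d_0\|\le4\kappa\ell(x,d_0)$.

Let $L>\|g(\bar x)\|$ and $\mu=4\kappa L$. As $\bar x$ is not critical, there are $\varepsilon>0$ and arbitrarily small $\rho'$ with $\Lambda(\bar x,\rho',\mu)<-\varepsilon\rho'$. For $x=z_k$ with $k$ large, pick $\|d_0\|\le\rho'$ with $g(x)d_0+\mu\ell(x,d_0)<-\varepsilon\rho'$. Then $4\kappa\ell(x,d_0)\le\rho'$. The vector $d$ found above has $\|d\|\le2\rho'$ and

$$g(x)d\le g(x)d_0+\mu\ell(x,d_0)<-\varepsilon\rho'.$$

Hence $\Lambda(z_k,\rho,\infty)\le-\varepsilon\rho/4$ for the listed radius $\rho\in[2\rho',4\rho')$. $\square$

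We shall use steepness in the following way. Suppose that $\rho'\le\rho$, $\|B_j\|\rho'\le\varepsilon$ and $\Lambda(x_j,\rho',\mu)\le-\varepsilon\rho'$. Then the trial $(\rho,\mu)$ has $v\le-\varepsilon\rho'/2$, so (3.3) gives

$$\Delta\ge\mu\ell(x_j,d)+\varepsilon\rho'/4. \tag{4.4}$$

**Lemma 4.10.** *Let $x_j$ be feasible, and let the constant sequence at $x_j$ be steep. Whenever $j$ is on top of the stack, a new iterate is found after finitely many trials.*

*Proof.* Otherwise all remaining trials are used while the filters stay fixed. By (4.4), there are trials $(\rho,\mu^\circ)$ with $\rho\to0$ and $\Delta\ge\varepsilon\rho/4$. Along them,

$$f(x_j+d)=f_j-\Delta+o(\rho),\qquad h(x_j+d)\to0,\qquad\varphi(x_j+d)\to\varphi(x_j)<U_j.$$

So $x_j+d$ is eventually accepted, which is a contradiction. $\square$

We call $z$ *stationary for $h$* if $h(z+d)\ge h(z)-o(\|d\|)$ as $d\to0$.

**Lemma 4.11.** *Suppose that Algorithm 4.2 does not return. If it generates finitely many points, the last one is infeasible and stationary for $h$. Otherwise, the same is true of each of their accumulation points.*

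*Proof.* The values of $h$ at the generated points decrease and exceed some $\tau>0$. This gives infeasibility.

Let $\bar z$ be nonstationary for $h$. By (4.2), there are $\varepsilon>0$ and arbitrarily small listed radii $\rho$ with $P(\bar z,\rho)>\varepsilon\rho$. Fix one so small that $\|A(z)-A(z')\|\le(1-\sigma)\varepsilon/2$ on the ball of radius $2\rho$ about $\bar z$.

By continuity, $P(z,\rho)>\varepsilon\rho$ for $z$ near $\bar z$. At this radius and all larger ones, the predicted decrease of $h$ is therefore at least $\varepsilon\rho/2$. By (4.2), the search stops at $\rho$ or earlier, and $h$ falls by at least $\sigma\varepsilon\rho/2$. Thus $\bar z$ is neither the last point nor an accumulation point. $\square$

The next theorem is the central step. As in [18], we look for one fixed step size that works throughout the tail of a subsequence. The additional task is to show that the resulting decrease is never lost.

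**Theorem 4.12.** *No subsequence $\{x_k\}_{k\in K}$ of the iterates along which $f_k$ and $\|B_k\|$ are bounded is both regular and steep.*

*Proof.* Suppose that there is one. We may assume $f_k\to\bar f$ along $K$, and Lemma 4.5 gives $h_k\to0$ along $K$. Choose $M\ge\|B_k\|$ and $L\ge\|g_k\|+1$ for $k\in K$. Let $\varepsilon\le1$ be a constant of steepness.

*(i) Choice of a trial.* Take $\kappa\ge1$ and $r$ from (R2) for $\varepsilon/16$. Put $\theta=\varepsilon/(16L)$ and $C=8\kappa L$. Fix a listed weight $\mu$ and a number $\eta>0$ with

$$\frac C\mu\le\frac{\min\{\theta,1-\sigma\}}2,\qquad8\kappa\eta\le\frac\theta2,\qquad(2+C)\eta\le\frac{(1-\sigma)\varepsilon}8, \tag{4.5}$$

where $1/\infty=0$. In particular, $\eta\le\varepsilon/(256\kappa)$.

Next fix a listed radius $\rho\le r$ that satisfies (4.3) for this $\mu$. Take it so small that $(\rho,\mu)$ occurs in (3.2), (R1) holds with $\eta$ and radius $2\rho$, $M\rho\le\eta$, and $16\kappa L\sqrt\rho\le1$. Call $(\rho,\mu)$ the *safe trial*. It is a trial of $x_k$ for all large $k\in K$, because $h_k\to0$.

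*(ii) For large $k\in K$, the safe trial produces an iterate in $S$ whenever it is used at $x_k$.* Let $d$ be its step and $y=x_k+d$. By (4.4) with $\rho'=\rho$, and since $|B_k(d,d)|\le\eta\rho$,

$$\varepsilon\rho/4\le\Delta\le L\rho,\qquad\ell(x_k,d)\le\Delta/\mu,\qquad g_kd\le-\Delta+\eta\rho\le-\varepsilon\rho/8.$$

By (4.2) and (4.5),

$$h(y)\le\Delta/\mu+\eta\rho,\qquad8\kappa h(y)\le\theta\rho.$$

Every $z$ with $\|z-y\|\le\theta\rho$ satisfies $\|z-x_k\|\le2\rho$ and

$$g_k(z-x_k)\le-\varepsilon\rho/8+L\theta\rho=-\varepsilon\rho/16.$$

So (R2) gives (2.5) on this ball. By (R1), $\|g\|\le L$ on it, and any two values of $A$ on it differ by at most $2\eta\le1/(16\kappa)$. Also $4\kappa h(y)\le\rho\le\rho^\circ$, and hence $16\kappa L\sqrt{h(y)}\le1$. Lemma 4.6 shows that $y\in S$ and, for all $l$,

$$\begin{aligned}
f(R^l(y))&\le f_k+g_kd+\eta\rho+Ch(y)\\
&\le f_k-\Delta+C\Delta/\mu+(2+C)\eta\rho\\
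&\le f_k-\sigma\Delta.
\end{aligned}$$

The last inequality uses (4.5) and $\varepsilon\rho/8\le\Delta/2$. Step 3 therefore never gives up, whatever the filters contain at that moment. It accepts some $R^l(y)\in S$.

*(iii) A lasting decrease.* Only finitely many pairs in (3.2) precede the safe trial. For each of them, steepness supplies a radius $\rho'$ to which (4.4) applies for all large $k\in K$. Hence there is $\delta>0$ such that, for all large $k\in K$, every trial of $x_k$ up to and including the safe one has $\Delta\ge\delta$.

One of these trials produces an iterate that is never abandoned. Indeed, if all iterates produced by the earlier trials are abandoned, then $k$ returns to the top of the stack each time, and the safe trial is reached. By (ii) and Lemma 4.7, its iterate is never abandoned.

Denote the lasting iterate by $x_{i(k)}$. Then $i(k)>k$, and (2.3) gives

$$f_{i(k)}\le f_k-\sigma\delta. \tag{4.6}$$

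Apply (4.1) with $i=i(k)$, and let the later index tend to infinity in $K$. This gives

$$\bar f\le f_{i(k)}+\sqrt{h_{i(k)}}+\omega_{i(k)}. \tag{4.7}$$

Since $h_{i(k)}\le u$, (4.6) and (4.7) show that $f_{i(k)}$ is bounded. By Lemma 4.5, $h_{i(k)}\to0$. Letting $k\to\infty$ in (4.6) and (4.7), we obtain $\bar f\le\bar f-\sigma\delta$, which is a contradiction. $\square$

We can now prove the main theorem.

**Theorem 4.13.** *Let Assumption 4.3 hold and let $\mu^\circ<\infty$. Then Algorithm 4.1 has one of the following outcomes.*

*(1) The restoration phase does not return. Its last point, or each accumulation point of its points if there are infinitely many, is infeasible and stationary for $h$.*

*(2) The algorithm stops at a critical point.*

*(3) The sequence $\{x_k\}$ is infinite. Every accumulation point is feasible, and it is critical if and only if the descent error bound holds there.*

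*In particular, in case (3) every accumulation point with the local error bound is B-stationary, and for NLP it is a KT point.*

*Proof.* The stack is finite at every moment, and each infeasible iterate has finitely many trials. At a feasible noncritical iterate, Lemma 4.9(2) shows that Lemma 4.10 applies. Hence, after each iterate, the algorithm stops, finds another iterate, or enters the restoration phase. By Lemma 4.11, the sequence is infinite unless (1) or (2) occurs.

Let $x_k\to\bar x$ along $K$. Then $f_k$ is bounded along $K$, so $h(\bar x)=0$ by Lemma 4.5. If $\bar x$ is critical, the descent error bound holds by Lemma 4.4(3).

Conversely, let the descent error bound hold at $\bar x$. By Lemma 4.9(1), $\{x_k\}_{k\in K}$ is regular. If $\bar x$ were not critical, this sequence would have no critical subsequence. By Lemma 4.9(2) it would have a steep one, which contradicts Theorem 4.12. The final assertion follows from Lemma 4.4. $\square$

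Outcome (1) can be excluded by a condition on a single iterate.

**Theorem 4.14.** *Let $0<\mu^\circ\le\infty$. The set $S$ contains $\Omega$ and a neighborhood of each feasible point with the local error bound. Moreover:*

*(1) If some iterate $x_j$ lies in $S$, the restoration phase is never entered afterwards. All later iterates satisfy $h_k\le u$ and $f_k<\varphi(x_j)+\omega_j$.*

*(2) Suppose that $\{x_k\}$ is infinite, lies in a compact set, and has the local error bound at each accumulation point. Then only finitely many iterates are abandoned, and $\{f_k\}$ converges.*

*Proof.* Near a feasible point with the local error bound, all hypotheses of Lemma 4.6 hold by continuity. This proves the assertion about $S$. Part (1) follows from Lemma 4.7 and (4.1), since the stack never becomes empty again.

In part (2), compactness gives $x_j\in S$ for all large $j$, and these iterates are never abandoned. By (4.1), $\limsup_k\varphi(x_k)\le\varphi(x_j)+\omega_j$ for all large $j$. So the bounded sequence $\varphi(x_k)$ converges. Since $h_k\to0$ by Lemma 4.5, $f_k$ converges as well. $\square$

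For example, let $X=\mathbb R^n$ and $x_0\in S$. Suppose that the sets $\{x:h(x)\le u,\ f(x)\le\alpha\}$ are bounded, and that the local error bound holds at each feasible point. Under the hypotheses of Theorem 4.13, the algorithm then either stops at a critical point or has accumulation points, all of them critical.

The next result does not require any accumulation point.

**Theorem 4.15.** *Let $\mu^\circ<\infty$, let $\{x_k\}$ be infinite, and let $f_k$, $\|g_k\|$ and $\|B_k\|$ be bounded. Suppose that there are $r,\kappa>0$ such that, on the union of the balls of radius $r$ about the iterates, $g$ and $A$ are uniformly continuous and (2.5) holds. Then $h_k\to0$, and every subsequence has a critical subsequence. If $D$ is also convex, there are $\lambda_k\in Y^*$ such that, along the whole sequence,*

$$\|g_k-A_k^*\lambda_k\|\to0,\qquad\inf_{p\in D}\langle\lambda_k,p-c_k\rangle\to0,\qquad\|\lambda_k\|h_k\to0.$$

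*Proof.* The sequence is regular, and $h_k\to0$ by Lemma 4.5. The assertion about subsequences follows from Lemma 4.9(2) and Theorem 4.12.

Let $D$ be convex, and put

$$e_k(\lambda)=\inf_{p\in D}\langle\lambda,p-c_k\rangle,\qquad E_k=\inf_{\lambda\in Y^*}\big\{\|g_k-A_k^*\lambda\|+|e_k(\lambda)|+\|\lambda\|h_k\big\}.$$

We use the Fenchel–Rockafellar formula [20],

$$\inf_d\{F(d)+G(Ad)\}=\max_\lambda\{-F^*(A^*\lambda)-G^*(-\lambda)\}.$$

It holds when $F$ is proper, convex and lower semicontinuous, $G$ is finite, convex and continuous, and the infimum is finite. Take for $F$ the sum of $g_k$ and the indicator function of the ball $\|d\|\le\rho$, and take $G(q)=\mu\operatorname{dist}(c_k+q,D)$. This yields

$$\Lambda(x_k,\rho,\mu)=\max_{\|\lambda\|\le\mu}\{e_k(\lambda)-\rho\|g_k-A_k^*\lambda\|\}.$$

Consider a critical subsequence and $\varepsilon>0$. There are fixed $\mu<\infty$ and $\rho\le1$ such that, for large $k$ in this subsequence, $\Lambda(x_k,\rho,\mu)\ge-2\varepsilon\rho$ and $\mu h_k\le\varepsilon\rho$. Since $e_k(\lambda)\le\|\lambda\|h_k$, a maximizer satisfies

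$$-2\varepsilon\rho\le e_k(\lambda)\le\varepsilon\rho,\qquad\|g_k-A_k^*\lambda\|\le3\varepsilon.$$

Thus $E_k\le6\varepsilon$. Every subsequence therefore has a further subsequence with $E_k\to0$, so $E_k\to0$. $\square$

Finally, the original subproblem (2.1) can be kept, at the price of a stronger qualification.

**Theorem 4.16.** *Let Assumption 4.3 hold and let $\mu^\circ=\infty$. Then either outcome (1) or (2) of Theorem 4.13 occurs, or one of the following does.*

*(3) The sequence $\{x_k\}$ is infinite. Every accumulation point is feasible, and it is critical or fails metric regularity.*

*(4) Step 3 is repeated forever, without success, at a feasible iterate that fails metric regularity.*

*For NLP, outcome (4) is impossible, and in outcome (3) every accumulation point is a KT point or violates MFCQ.*

*Proof.* Repeat the proof of Theorem 4.13 with Lemma 4.9(3) in place of Lemma 4.9(2). Metric regularity implies the descent error bound, so Lemma 4.9(1) still applies. Lemma 4.10 now covers the feasible noncritical iterates with metric regularity, which leaves outcome (4).

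For NLP, a feasible point $x$ that is not a KT point has a direction $s$ with $g(x)s<0$ and $\ell(x,ts)=0$ for all small $t>0$. The constant sequence at $x$ is then steep, and Lemma 4.10 excludes (4). The last assertion holds because MFCQ implies metric regularity. $\square$

## 5. Concluding Remarks

For NLP, Theorem 4.16 gives the conclusion of [13, Theorem 4.17] with the same subproblem, but without compactness or second derivatives. Theorem 4.13 allows any closed constraint set and replaces MFCQ by the descent error bound. By Lemma 4.4(3), no weaker condition at a feasible point can imply criticality.

For nonconvex $D$, condition (3.3), Definition 3.1 and Algorithm 4.2 require approximate global solutions of linearized problems, and these can be expensive. The method also stores its stack of iterates. We have not proved a complexity bound or a local convergence rate, and we report no numerical experiments.
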